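\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{rmk}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\NR}{N_{\rm R}}
\newcommand{\NNR}{N_{\rm NR}}
\newcommand{\sNR}{\mathcal{N}_{\rm R}}
\newcommand{\sNNR}{\mathcal{N}_{\rm NR}}
\newcommand{\Pavg}{P_{\rm avg}}
\newcommand{\Pmax}{P_{\max}}
\newcommand{\Bmax}{B_{\max}}
\newcommand{\gmax}{\gamma_{\max}}
\newcommand{\wmax}{w_{\max}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}
\title{Superposition Coding Makes Power Control and Scheduling Tractable for Equal-Length Packets with One-Slot Deadlines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A base station with full channel knowledge serves $N$ users. Of these, $\NR$ are real-time (RT) users, whose packets have a common length and expire after one slot. The rest are non-real-time (NRT) users. Queue-based control maximizes, in every slot, a weighted sum of rates minus a price on power. The known exact method uses time division and searches over subsets of RT users. We prove that the time-division problem is NP-hard, but that the same objective can be maximized over the entire capacity region of the broadcast channel in worst-case polynomial time. The algorithm is deterministic and exact. It uses $O(N\log N+\NR(h+\log N)\log N)$ real operations, where $h$ counts the NRT users that no other NRT user dominates in both backlog and gain. If the NRT gains are i.i.d.\ and continuous, the expected count is $O(N\log^2N)$ for every queue state. In the bit model, accuracy $\epsilon$ takes time polynomial in the input length and $\log(1/\epsilon)$. Under an average power constraint and strictly feasible delivery requirements, the resulting policy approaches the best NRT throughput of any slot-by-slot coding scheme. Unequal packet lengths, or a hard limit on the power of a slot, make the per-slot problem NP-hard again.
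\end{abstract}

\section{Introduction}
Voice and video packets are useless after their deadlines, whereas file transfers can wait for a good channel. A base station that carries both kinds of traffic makes two decisions in every slot. It makes a discrete choice of which urgent packets to deliver, and a continuous choice of how much other data to send. Both draw on one power budget, and both must be made before the channel changes.

Hou, Borkar and Kumar \cite{HBK} formulated deadline scheduling in terms of delivery ratios. Fading was added in \cite{HK}, and the coexistence of real-time (RT) and non-real-time (NRT) flows in \cite{JS}. Ewaisha and Tepedelenlio\u{g}lu brought power control into this model. They gave a polynomial-time algorithm for on-off channels \cite{ETonoff} and the Lambert-Strict algorithm for continuous fading \cite{ET,ETlong}. The latter divides the slot in time and examines every set of RT users that passes a dominance test. Its average complexity was close to linear in simulations, but no bound was obtained. When the users' deficits and gains are oppositely ordered, all $2^{\NR}$ sets pass the test. Moreover, its optimality is relative to time division, which does not achieve the capacity region of the channel.

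A similar search appears in information theory. Delay-tolerant traffic on a fading broadcast channel admits a greedy allocation \cite{Tse,LG}. For fixed-rate users with individual outage constraints, the optimal rules of \cite{LG,LJG} compare all user subsets in each fading state. Mixed traffic has been treated when the fixed rates are never dropped, which gives a convex problem \cite{JG,Zhang}, and with outage for a single receiver or a common message \cite{Luo,ZF}. For superposition coding, greedy admission is optimal for unweighted users with equal targets \cite{Zeng}, while general discrete rate adaptation is NP-hard \cite{SM}.

The closest work to ours is \cite{ET}. We keep its traffic model, with equal packet lengths and one-slot deadlines, and allow any point of the capacity region in each slot. Surprisingly, the larger problem is the easier one. With RT users alone it reduces to scheduling with rejection and positional penalties, for which a quadratic dynamic program is known \cite{SGY}. The difficulty lies in the mixture. NRT users make the state continuous, and RT users make the value function a maximum of exponentially many concave functions. In related allocation problems, mixing two tractable cases in this way causes NP-hardness \cite{KNS}. We know of no earlier exact algorithm with a polynomial worst-case bound for the mixed problem. Our contributions are the following.
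\begin{itemize}
\item We show that the per-slot problem, with a price on power and no peak limit, is solved by one threshold for each RT user and a piecewise water-filling rule for each NRT user (Theorem~\ref{thm:structure}).
\item Our main result is an exact algorithm for this problem. For a fixed number of NRT users, its worst-case operation count is linear in $\NR$ up to logarithms. The count never exceeds $O(N^2\log N)$, and its mean is $O(N\log^2N)$ under i.i.d.\ continuous NRT fading (Theorem~\ref{thm:main}). A finite-precision version is polynomial in the bit model (Theorem~\ref{thm:bits}).
\item We obtain a policy whose NRT throughput is within $O(1/\Bmax)$ of the best among all slot-by-slot coding schemes, where $\Bmax$ is a buffer threshold. Here the problem is assumed feasible, and the power of each slot is capped in the mean over one coin toss (Theorem~\ref{thm:policy}). If only the average power is constrained, the policy is asymptotically optimal under strict feasibility (Corollary~\ref{cor:avg}).
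\item We prove that each of three changes makes the per-slot problem NP-hard: time division as in \cite{ET}, a hard peak-power limit, or unequal packet lengths (Theorem~\ref{thm:hard}).
\end{itemize}

Sections~\ref{sec:model} and \ref{sec:problem} give the model and the control problem. Section~\ref{sec:alg} develops and analyzes the algorithm. Section~\ref{sec:hard} contains the hardness results, and Section~\ref{sec:conc} concludes.

\section{System Model}\label{sec:model}
Time is divided into slots $k=0,1,\dots$ of $T$ channel uses each. A single-antenna base station (BS) serves a set $\sNR$ of $\NR$ RT users and a set $\sNNR$ of $\NNR$ NRT users, with $N=\NR+\NNR\ge2$. User $i$ sees Gaussian noise of unit power and a power gain $\gamma_i(k)\in[0,\gmax]$. The gains are constant during a slot, and the BS learns them when the slot begins. Logarithms are natural.

\subsection{Packet Arrival Model}
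User $i$ receives $a_i(k)\in\{0,1\}$ packets in slot $k$, with mean $\lambda_i$. The slot state $\omega(k)=(\gamma_i(k),a_i(k))_i$ is i.i.d.\ over slots. Its law is arbitrary and unknown to the BS. Every packet has $L$ nats, and $\ell\triangleq L/T$.

Let $r_i(k)$ be the service offered to user $i$, in packets. An RT packet is either sent in full in its arrival slot or lost, so $r_i(k)\in\{0,a_i(k)\}$ for $i\in\sNR$. For $i\in\sNNR$, any $r_i(k)\ge0$ is allowed. The BS admits $b_i(k)\in\{0,a_i(k)\}$ packets of NRT user $i$, whose backlog evolves as
\begin{equation}\label{eq:Q}
Q_i(k+1)=\big(Q_i(k)+b_i(k)-r_i(k)\big)^+ .
\end{equation}
All queues start empty.

\subsection{Service Model}
As in \cite{ET}, a slot is taken to be long enough for capacity to be the operative limit, and codes do not span slots. Fix a slot, and discard users with zero gain and RT users with no packet. Number the others $1,\dots,n$ in order of nondecreasing gain, and put
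\[
c_j=1/\gamma_j,\qquad c_{n+1}=0,\qquad x_j=r_1+\dots+r_j,\qquad x_0=0,\qquad g(x)=e^{\ell x}-1 .
\]
By the capacity theorem for the Gaussian broadcast channel \cite{Cover,Bergmans}, the least power that supports the vector $r$ is
\begin{equation}\label{eq:P}
P(r)=\sum_{j=1}^n c_j\big(g(x_j)-g(x_{j-1})\big)=\sum_{j=1}^n(c_j-c_{j+1})\,g(x_j).
\end{equation}
Superposition coding attains it by giving user $j$ the power
\begin{equation}\label{eq:layers}
p_j=(e^{\ell r_j}-1)\Big(c_j+\sum_{i>j}p_i\Big),\qquad j=n,\dots,1 .
\end{equation}
Since $P$ is convex, a time-division schedule that delivers $r$ uses at least $P(r)$ on average over the slot. Keeping only the last term of the second sum in \eqref{eq:P} gives
\begin{equation}\label{eq:sumrate}
\ell x_n\le\log\big(1+\gmax P(r)\big).
\end{equation}

\section{Problem Formulation}\label{sec:problem}
A policy chooses $b(k)$ and $r(k)$ from the past and $\omega(k)$, possibly at random. Let $\overline P(k)$ be the mean of $P(r(k))$ given the past and $\omega(k)$. RT user $i$ requires a delivery ratio $q_i\in[0,1]$. The problem is
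\begin{align}
\text{maximize}\quad&\overline A\triangleq\liminf_{K\to\infty}\frac1K\sum_{k<K}\sum_{i\in\sNNR}\E[b_i(k)]\label{eq:obj}\\
\text{subject to}\quad&\limsup_{k\to\infty}\E[Q_i(k)]<\infty,\qquad i\in\sNNR,\label{eq:stab}\\
&\liminf_{K\to\infty}\frac1K\sum_{k<K}\E[r_i(k)]\ge\lambda_iq_i,\qquad i\in\sNR,\label{eq:qos}\\
&\limsup_{K\to\infty}\frac1K\sum_{k<K}\E[\overline P(k)]\le\Pavg,\label{eq:avg}\\
&\overline P(k)\le\Pmax,\qquad k\ge0.\label{eq:cap}
\end{align}
By \eqref{eq:stab}, the admitted throughput $\overline A$ is also the delivered throughput. Let $A^*(\Pmax)$ be its supremum. The case $\Pmax=\infty$ is the usual average-power model.

For a deterministic decision, \eqref{eq:cap} is a peak limit on the power of the slot. For a randomized decision it is weaker, since it bounds only the mean. Remark~\ref{rmk:peak} treats a hard limit. Every policy that is feasible in \cite{ET} is feasible here.

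\section{Proposed Algorithm}\label{sec:alg}
There are four steps. We i) reduce \eqref{eq:obj} to a per-slot problem, ii) find the structure of its solution, iii) compute that solution quickly, and iv) prove that the resulting policy is optimal. Steps i) and iv) follow the drift-plus-penalty method \cite{Neely}. The new ideas are in ii) and iii).

\subsection{Problem Decoupling Across Time Slots}
Constraints \eqref{eq:qos} and \eqref{eq:avg} are tracked by the virtual queues
\begin{equation}\label{eq:virtual}
Y_i(k+1)=\big(Y_i(k)+q_ia_i(k)-r_i(k)\big)^+,\qquad X(k+1)=\big(X(k)+\overline P(k)-\Pavg\big)^+ .
\end{equation}
Fix a slot and drop $k$. Set $w_j=Y_j$ and $\mathcal A_j=\{0,1\}$ for an RT user. Set $w_j=Q_j$ and $\mathcal A_j=[0,\infty)$ for an NRT user. Let $\wmax=\max_jw_j$. For a price $z>0$, the \emph{per-slot problem} is
\begin{equation}\label{eq:slot}
\underset{r_j\in\mathcal A_j}{\text{maximize}}\quad J(r)\triangleq w\cdot r-zP(r)=\sum_{j=1}^n\big(w_jr_j-d_j\,g(x_j)\big),
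\end{equation}
where $d_j=z(c_j-c_{j+1})\ge0$. Since $d_n>0$, its solutions form a nonempty compact set.

To respect \eqref{eq:cap} with $\Pmax<\infty$, we use the following \emph{price search}. For an integer $m\ge1$, let $r^{(m)}$ solve \eqref{eq:slot} at price $X+m$. If $P(r^{(1)})\le\Pmax$, use $r^{(1)}$. Otherwise, find by bisection an $m$ with $P(r^{(m)})>\Pmax\ge P(r^{(m+1)})$. Then choose between these two vectors with a coin biased so that the mean power is $\Pmax$.

\begin{lma}\label{lma:price}
The price search solves \eqref{eq:slot} $O(\log(2+\wmax\gmax/\ell))$ times. Its output $r$ satisfies
\[
\E[w\cdot r-XP(r)]\ge\E[w\cdot r'-XP(r')]-\Pmax
\]
for every random admissible vector $r'$ with $\E[P(r')]\le\Pmax$.
\end{lma}
\begin{proof}
By \eqref{eq:sumrate}, $P(r)\ge\ell x_n/\gmax$. Hence $r^{(m)}=0$ once $m>\wmax\gmax/\ell$, which bounds the bisection. Put $m=0$ if no bisection is needed. In both cases $r$ is optimal at a price in $[X+m,X+m+1]$, so
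\[
w\cdot r-(X+m)P(r)\ge w\cdot r'-(X+m+1)P(r').
\]
Take expectations and use $m(\E[P(r)]-\E[P(r')])\ge0$.
\end{proof}

\subsection{Structure of the Per-Slot Solution}
We process the users from the strongest to the weakest. With $V_{n+1}=0$, define
\begin{equation}\label{eq:DP}
G_j(x)=V_{j+1}(x)-d_j\,g(x),\qquad V_j(x)=\max_{r\in\mathcal A_j}\{w_jr+G_j(x+r)\}.
\end{equation}
The optimum of \eqref{eq:slot} is $V_1(0)$. These functions are not concave, and each RT user could seemingly double the number of points at which concavity fails. We show that each RT user creates one such point, and that its later copies always stay at least one packet apart.

In this subsection the domain $\Omega$ is either $[0,\infty)$ or a grid $\{0,1/D,2/D,\dots\}$ with integer $D\ge1$. All points and intervals are taken in $\Omega$. The grid is needed only for Theorem~\ref{thm:bits}. Write $\nabla F(x)=F(x)-F(x+1)$. Call a finite set \emph{sparse} if any two of its points are at distance at least $1$.

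\begin{dfn}
Let $F:\Omega\to\mathbb R$ be continuous and nonincreasing, with $F(x)/x\to-\infty$. It is \emph{$m$-regular}, with a set $\cK\subset\Omega\setminus\{0\}$ of \emph{cuts}, if
\begin{itemize}
\item[(R1)] $\nabla F$ is nondecreasing;
\item[(R2)] $F$ is concave on every \emph{cell} $[u,v)$, where $u,v$ are consecutive points of $\cK\cup\{0,\infty\}$;
\item[(R3)] $\cK$ is a union of $m$ sparse sets.
\end{itemize}
\end{dfn}

Property (R1) is the concave form of the jump convexity used in inventory models with batch orders, where it also yields threshold rules \cite{GT,CZ}. Here we use it to maintain (R3). Subtracting $d_jg$ preserves regularity and leaves the cuts unchanged. The two maximizations in \eqref{eq:DP} plainly preserve continuity, monotonicity and superlinear decay, so only (R1)--(R3) need checking.

\begin{lma}[RT step]\label{lma:RT}
Let $G$ be $m$-regular with cuts $\cK$, let $w\ge0$, and let $t=\min\{x\in\Omega:\nabla G(x)\ge w\}$. Then
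\begin{equation}\label{eq:RT}
V(x)\triangleq\max\{G(x),\,w+G(x+1)\}=\begin{cases}w+G(x+1),&x<t,\\ G(x),&x\ge t\end{cases}
\end{equation}
is $(m+1)$-regular. Its cuts are the positive points of $\sigma(\cK)\cup\{t\}$, where
\[
\sigma(\cK)=\{y-1:\ y\in\cK,\ y<t+1\}\cup\{y\in\cK:\ y>t\}.
\]
The map $\sigma$ takes a sparse set to a sparse set with at most one more point.
\end{lma}
\begin{proof}
The function $\nabla G$ is continuous and nondecreasing. It is unbounded because $G$ decays superlinearly. So $t$ exists and \eqref{eq:RT} holds.

For $x+1<t$ we have $\nabla V(x)=\nabla G(x+1)<w$. For $x<t\le x+1$ we have $\nabla V(x)=w$. For $x\ge t$ we have $\nabla V(x)=\nabla G(x)\ge w$. This proves (R1).

A new cell to the right of $t$ lies within a cell of $G$. A new cell to the left of $t$ does so after a shift by $1$. This proves (R2).

For (R3), let $y,y'$ belong to one sparse set, with $y<t+1$ and $y'>t$. If $y'<y$, then $y'\le y-1<t$, a contradiction. Hence $y'-(y-1)\ge1$, and the image of the set is sparse. Only points of $(t,t+1)$ have two images, and a sparse set has at most one such point.
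\end{proof}

An NRT user moves the cuts by real amounts that differ from one cut to another. The next lemma shows that this does not destroy their spacing.

\begin{lma}[NRT step]\label{lma:NRT}
Let $G$ be $m$-regular with cuts $\cK$, and let $w\ge0$. Define
\[
H(y)=G(y)+wy,\qquad \overline H(x)=\max_{y\ge x}H(y),\qquad \theta(v)=\min\{x:\overline H(x)=\overline H(v)\},
\]
with $\overline H(\infty)=-\infty$ and $\theta(\infty)=\infty$. Then
\[
V(x)\triangleq\max_{r\in\Omega}\{wr+G(x+r)\}=\overline H(x)-wx
\]
is $m$-regular with cuts $\theta(\cK)\setminus\{0\}$. Its cells are the intervals $[\theta(u),\theta(v))$, where $[u,v)$ ranges over the cells of $G$ with $\overline H(u)>\overline H(v)$. On such a cell,
\begin{equation}\label{eq:NRT}
\overline H(x)=H(\max\{x,s\}),
\end{equation}
where $s$ maximizes $H$ on $[u,v)$.
\end{lma}
\begin{proof}
Adding a linear function affects neither (R1) nor (R2), so we may work with $H$ and $\overline H$.

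For (R1), let $x\le x'$. We must show that
\begin{equation}\label{eq:four}
\overline H(x)+\overline H(x'+1)\le\overline H(x+1)+\overline H(x').
\end{equation}
Let $y\ge x$ and $y'\ge x'+1$ attain the two maxima on the left. If $y\ge x'$, then $H(y)\le\overline H(x')$ and $H(y')\le\overline H(x+1)$. Otherwise $y<x'\le y'-1$, and (R1) for $H$ gives
\[
H(y)+H(y')\le H(y+1)+H(y'-1)\le\overline H(x+1)+\overline H(x').
\]

For (R2), note that $\overline H$ is nonincreasing, $\theta$ is nondecreasing and $\theta(0)=0$. So the intervals $[\theta(u),\theta(v))$ partition $\Omega$. Such an interval is nonempty exactly when $\overline H(u)>\overline H(v)$. In that case $\overline H(u)$ is attained at some $s\in[u,v)$, and
\[
\theta(u)\le u\le s<\theta(v)\le v .
\]
On $[\theta(u),s]$ the function $\overline H$ equals $H(s)$. For $x\in[s,\theta(v))$ we have $\overline H(x)>\overline H(v)$, so $\overline H(x)$ is attained in $[x,v)$. There $H$ is concave and nonincreasing, so $\overline H(x)=H(x)$. This proves \eqref{eq:NRT}. A constant followed by a nonincreasing concave function is concave, which proves (R2).

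For (R3), suppose that $\theta(v)>0$ and take any $x<\theta(v)$. By \eqref{eq:four} with $x'=v$,
\[
\overline H(x+1)-\overline H(v+1)\ge\overline H(x)-\overline H(v)>0 ,
\]
so $\theta(v+1)>x+1$. As this holds for every $x<\theta(v)$, we get $\theta(v+1)\ge\theta(v)+1$ on either domain. Since $\theta$ is nondecreasing, the positive images of a sparse set form a sparse set.
\end{proof}

\begin{thm}\label{thm:structure}
Every $V_j$ with $j\le n$ is $\NR$-regular and has at most $\NR^2$ cuts. Problem \eqref{eq:slot} is solved by setting, for $j=1,\dots,n$,
\begin{equation}\label{eq:rule}
r_j=\begin{cases}\mathbf 1\{x_{j-1}<t_j\},&j\text{ an RT user},\\ \big(s_j(x_{j-1})-x_{j-1}\big)^+,&j\text{ an NRT user}.\end{cases}
\end{equation}
Here $t_j$ is a number, and $s_j$ is a step function with at most $\NR$ jumps in any half-open interval of length one.
\end{thm}
\begin{proof}
The function $G_n=-d_ng$ is $0$-regular. Apply Lemmas~\ref{lma:RT} and \ref{lma:NRT} for $j=n,\dots,1$. Each RT step starts one sparse set and adds at most one point to each older set. NRT steps add no points. The maximizers in \eqref{eq:RT} and \eqref{eq:NRT} give \eqref{eq:rule}.
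\end{proof}

Thus an RT packet is sent exactly when the total rate of the weaker users is below a threshold. An NRT user fills the total rate up to a water level.

\subsection{Efficient Solution for the Per-Slot Problem}
We now take $\Omega=[0,\infty)$ and reduce the work in two ways.

First, we delete NRT user $i$ if some NRT user $j>i$ has $w_j\ge w_i$. Moving the rate of $i$ to $j$ neither increases a partial sum nor decreases $w\cdot r$, so the optimum is unchanged. Let $h\le\NNR$ be the number of remaining NRT users. We renumber the users and recompute the $d_j$.

Second, we show that only a window of four packets matters at each step. The \emph{fluid problem} is \eqref{eq:slot} with $\{0,1\}$ replaced by $[0,1]$. The next lemma is a proximity result in the spirit of \cite{HS,KNS}, with a bound that does not depend on $n$.

\begin{lma}\label{lma:prox}
Let $\bar r$ solve the fluid problem, and let $\xi_j$ be its partial sums. Some solution of \eqref{eq:slot} satisfies $|x_j-\xi_j|\le2$ for all $j$.
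\end{lma}
\begin{proof}
Write $\delta_j=x_j-\xi_j$, with $\delta_0=0$. Take a solution $r$ of \eqref{eq:slot} that minimizes $\sum_j|\delta_j|$. Put
\[
\rho_j=r_j-\bar r_j,\qquad\psi_j=\sum_{i\ge j}d_ig'(\xi_i)-w_j,\qquad E_j(\delta)=g(\xi_j+\delta)-g(\xi_j)-g'(\xi_j)\delta .
\]
Then
\begin{equation}\label{eq:breg}
J(\bar r)-J(r)=\sum_j\psi_j\rho_j+\sum_jd_jE_j(\delta_j).
\end{equation}
Call user $j$ \emph{high} if $\rho_j>0$ and \emph{low} if $\rho_j<0$. Since $\psi_j=-\partial J/\partial r_j$ at the fluid optimum, $\psi_j\ge0$ for high users and $\psi_j\le0$ for low users. Hence lowering high users and raising low users, by any admissible amounts, does not increase the first sum in \eqref{eq:breg}. By convexity of $g$, moving a $\delta_j$ toward zero does not increase the second sum.

Let $I$ be an interval of indices. If $\sum_{j\in I}\rho_j>1$, the high users in $I$ can be lowered by exactly one packet in total. Indeed, we can drop a high RT user if there is one, and otherwise the high NRT users in $I$ have total rate above one. If $\sum_{j\in I}\rho_j<-1$, then $I$ contains a low user. This user can be raised by one packet, because a low RT user has $r_j=0$.

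Suppose that $\delta_i>2$. Let $[j_0,j_1]$ be the maximal interval containing $i$ on which $\delta_j>1$. The sum of $\rho_j$ over $[j_0,i]$ exceeds $1$, and we lower the rates there by one packet. If $j_1<n$, the sum over $[i+1,j_1+1]$ is below $-1$, and we raise a rate there by one packet.

Each $\delta_j$ with $j\in[j_0,j_1]$ falls by an amount in $[0,1]$ and so stays positive. The amount is $1$ for $j=i$. The other $\delta_j$ do not change. By \eqref{eq:breg} the new vector also solves \eqref{eq:slot}, and it has a smaller $\sum_j|\delta_j|$. This is a contradiction. The case $\delta_i<-2$ is the same, with lowering and raising exchanged.
\end{proof}

We may therefore simplify $G_j$ outside the window, provided that regularity survives.

\begin{lma}[Trimming]\label{lma:trim}
Let $G$ be piecewise smooth and $m$-regular with cuts $\cK$. Suppose that $-G'\le Mg'$ wherever $G'$ exists. For $0\le y_0<y_1$, define
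\[
\widehat G(x)=\begin{cases}G(y_0),&x\le y_0,\\G(x),&y_0\le x\le y_1,\\G(y_1)-M\big(g(x)-g(y_1)\big),&x\ge y_1.\end{cases}
\]
Then $\widehat G\le G$ and $-\widehat G'\le Mg'$, and $\widehat G$ is $m$-regular with cuts $\cK\cap(y_0,y_1)$.
\end{lma}
\begin{proof}
The two inequalities follow from $-Mg'\le G'\le0$, which also forces $M>0$. The slope of $\widehat G$ does not increase at $y_0$ or at $y_1$. This gives (R2), and (R3) is inherited.

Property (R1) says that $\widehat G'(x+1)\le\widehat G'(x)$ almost everywhere. If $x<y_0$, the right side is zero and the left side is nonpositive. If $x+1>y_1$, the left side is $-Mg'(x+1)\le-Mg'(x)\le\widehat G'(x)$. In the remaining case both points lie in $[y_0,y_1]$, where $\widehat G=G$.
\end{proof}

\begin{algorithm}[ht]
\caption{Threshold-Superposition Algorithm}\label{alg}
\begin{algorithmic}[1]
\STATE Sort the users by gain and delete the dominated NRT users.
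\STATE Solve the fluid problem to obtain $\xi_1,\dots,\xi_n$. Set $\widehat V_{n+1}=0$ and $M=0$.
\FOR{$j=n,\dots,1$}
\STATE Set $\widehat G_j=\widehat V_{j+1}-d_jg$ and $M\leftarrow M+d_j$.
\IF{$j$ is an RT user}
\STATE Compute $t_j$ and $\widehat V_j$ from $\widehat G_j$ by Lemma~\ref{lma:RT}. Set $M\leftarrow e^\ell M$.
\ELSE
\STATE Trim $\widehat G_j$ by Lemma~\ref{lma:trim}, with $y_0=(\xi_j-2)^+$ and $y_1=\xi_j+2$.
\STATE Compute $s_j(\cdot)$ and $\widehat V_j$ from $\widehat G_j$ by Lemma~\ref{lma:NRT}. Set $M\leftarrow\max\{M,w_j/\ell\}$.
\ENDIF
\ENDFOR
\STATE Output the rates \eqref{eq:rule} and the powers \eqref{eq:layers}.
\end{algorithmic}
\end{algorithm}

A \emph{real operation} is an arithmetic operation, a comparison, or an evaluation of $\exp$, $\log$ or a real branch of the Lambert function $W$. The power formula of \cite{ET} also uses $W$. We need it only to solve $\alpha+\beta x+\kappa e^{\ell x}=0$. For $\beta\kappa\ne0$, the roots are
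\begin{equation}\label{eq:lambert}
x=-\frac\alpha\beta-\frac1\ell\,W\Big(\frac{\kappa\ell}{\beta}\,e^{-\alpha\ell/\beta}\Big),
\end{equation}
and the other cases are elementary.

\begin{thm}\label{thm:main}
For all gains, all weights $w\ge0$ and every price $z>0$, Algorithm~\ref{alg} solves \eqref{eq:slot} exactly using
\[
O\big(N\log N+\NR(h+\log N)\log N\big)
\]
real operations. The implied constant is absolute. If the NRT gains are i.i.d.\ with a continuous distribution, then for every fixed $w$ the expected number of operations is $O(N\log^2N)$.
\end{thm}
\begin{proof}
\emph{Correctness.} In an RT step the new slope at $x$ is an old slope at $x$ or $x+1$. In an NRT step it is the old slope or $-w_j$. So the updates of $M$ maintain the hypothesis of Lemma~\ref{lma:trim}, and all the functions are $\NR$-regular.

Let $r^*$ be the solution given by Lemma~\ref{lma:prox}. Trimming does not change $\widehat G_j$ at $x_j^*$, so
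\[
\widehat V_j(x^*_{j-1})\ge w_jr_j^*-d_jg(x_j^*)+\widehat V_{j+1}(x_j^*).
\]
Summing gives $\widehat V_1(0)\ge J(r^*)$. The output $r$ attains the maximum at each step, and trimming only lowers a function. Hence
\[
\widehat V_j(x_{j-1})\le w_jr_j-d_jg(x_j)+\widehat V_{j+1}(x_j).
\]
Summing gives $J(r)\ge\widehat V_1(0)\ge J(r^*)$.

\emph{Number of pieces.} Every function in the algorithm consists of pieces of the form $\alpha+\beta x+\kappa e^{\ell x}$. Call their endpoints \emph{breakpoints}; these include the cuts. After trimming, (R3) leaves at most $4\NR$ cuts. By \eqref{eq:NRT}, an NRT step therefore creates $O(\NR+1)$ breakpoints, and it keeps or deletes each old one. An RT step creates one breakpoint and maps the others by $\sigma$.

Regard each newly created breakpoint as a sparse set of its own. There are $O(N^2)$ such sets. By Lemma~\ref{lma:RT}, each gains at most one point per RT step. So every function has $O(N^3)$ pieces. The algorithm never lists them all.

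\emph{Representation.} Store the pieces in order in a height-balanced tree. Mark the pieces that begin at a cut, and record at each node the number of marks below it. A node may carry a pending map
\[
F(x)\mapsto F(x+i)+\alpha'+\kappa'e^{\ell x},
\]
with $i$ an integer, which applies to its whole subtree. Such maps compose in constant time, and they are passed to the children when a node is visited.

Balanced trees can be split and joined in logarithmic time \cite[Sec.~6.2.3]{Knuth}. By copying each node before changing it, we retain the old tree at the same asymptotic cost \cite{DSST}. This is needed because \eqref{eq:RT} may use a part of $G$ twice. The height is $O(\log N)$. So an evaluation, a split, a join, or finding the next cut costs $O(\log N)$. Subtracting $d_jg$ costs $O(1)$.

\emph{RT step.} Write $G=\widehat G_j$. If $\nabla G(0)\ge w_j$, then $t_j=0$. Otherwise we use the fact that $y<t_j$ exactly when $\nabla G(y)<w_j$, a test that costs two evaluations. One descent of the tree finds the last piece that starts before $t_j$. A second finds the last piece that starts before $t_j+1$. Let these pieces start at $y$ and $y'$.

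Between $\max\{y,y'-1\}$ and $t_j$, the function $\nabla G$ is given by one known formula. So $t_j$ is the first root, to the right of that point, of an equation solved by \eqref{eq:lambert}. Then \eqref{eq:RT} needs $O(1)$ splits, joins and pending maps. The step costs $O(\log^2N)$.

\emph{NRT step.} Trimming costs $O(\log N)$. Scan the at most $4\NR+1$ cells $[u,v)$ from right to left, maintaining $\overline H(v)$. Since $H$ is concave on the closure of the cell, one descent guided by the sign of $H'$ finds a maximizer $s$ there. Set $\overline H(u)=\max\{H(s),\overline H(v)\}$.

If $H(s)\le\overline H(v)$, discard the cell. Otherwise, for $v<\infty$, a second descent and \eqref{eq:lambert} find $\theta(v)$. It is the first point of $[s,v]$ at which $H\le\overline H(v)$. Keep the part of $\widehat G_j$ on $[s,\theta(v))$. Fill the gaps between the kept parts with the linear pieces given by \eqref{eq:NRT}, and mark the new cuts. Each cell needs $O(1)$ tree operations, so the step costs $O((\NR+1)\log N)$. The scan also lists the steps of $s_j$.

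\emph{Fluid problem.} Here all functions in the recursion \eqref{eq:DP} are concave. One descent finds a maximizer $s$ of $G_j(y)+w_jy$. For an RT user, $V_j(x)$ equals $w_j+G_j(x+1)$ for $x<s-1$. It equals $G_j(s)+w_j(s-x)$ for $s-1\le x<s$, and $G_j(x)$ for $x\ge s$. For an NRT user, the middle formula applies to all $x<s$. Each step adds at most two pieces and costs $O(\log N)$. A forward pass then gives $\xi$.

Adding the costs of sorting and of the final pass gives the stated bound.

\emph{Random gains.} List the NRT users by nonincreasing weight. The $m$th survives deletion only if its gain is the largest among the first $m$, which has probability $1/m$. Hence $\E[h]\le1+\log N$.
\end{proof}

Polynomial running time does not depend on exact real arithmetic.

\begin{thm}\label{thm:bits}
Given rational $w_j,\gamma_j,z,\ell$ and $\epsilon\in(0,1)$, a deterministic Turing machine finds an admissible $r$ within $\epsilon$ of the optimum of \eqref{eq:slot}, in time polynomial in the input length and $\log(1/\epsilon)$.
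\end{thm}
\begin{proof}
Choose $\bar x>0$ with $d_n(g(\bar x)-1)>\wmax\bar x$ and with $\ell\bar x$ polynomial in the input length. Let $\tilde g$ be a Taylor polynomial of $g$ at $0$, of degree at least two, such that
\[
0\le g-\tilde g\le\min\Big\{1,\ \frac{\epsilon}{2\sum_jd_j}\Big\}\quad\text{on }[0,\bar x].
\]
A polynomially bounded degree suffices. On $[0,\infty)$ the function $\tilde g$ is convex and increasing, with $\tilde g(0)=0$. Therefore $d_n\tilde g(x)>\wmax x$ and $d_n\tilde g'(x)>\wmax$ for $x\ge\bar x$.

With either $g$ or $\tilde g$, the objective is thus negative when $x_n\ge\bar x$, while $r=0$ gives zero. So replacing $g$ by $\tilde g$ costs at most $\epsilon/2$. Rounding the NRT rates down to a grid with $D\ge2N\wmax/\epsilon$ costs at most another $\epsilon/2$.

Run \eqref{eq:DP} with $\tilde g$ on this grid, without trimming. Lemmas~\ref{lma:RT} and \ref{lma:NRT} apply, so there are at most $\NR^2$ cuts. An NRT step now creates $O(N^2)$ breakpoints. The count in the preceding proof gives $O(N^4)$ pieces, which we store explicitly.

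Using at $x$ the continuation that is optimal at $x'>x$ shows that $G_j(x)-G_j(x')\ge d_n(\tilde g(x')-\tilde g(x))$. So $G_j(x)+w_jx$ is strictly decreasing beyond $\bar x$, and all breakpoints are at most $\bar x+1$.

Each piece is the payoff of a fixed continuation. It is a sum of $O(N)$ linear reward terms and terms $-d_j\tilde g(x+i)$ or $-d_j\tilde g(y)$, where $i\le N$ is an integer and $y\le\bar x+N+1$ is a grid point. It is therefore a polynomial whose coefficients have polynomial length. Each $t$, $s$ and $\theta(v)$ is found exactly by bisection on the grid, using monotonicity or concavity.
\end{proof}

\begin{rmk}[Uplink]
On a Gaussian multiple-access channel with individual power prices $z_j>0$, the least total price of supporting $r$ is \eqref{eq:P} with $c_j=z_j/\gamma_j$ in nonincreasing order \cite{TH}. The worst-case bounds of Theorems~\ref{thm:main} and \ref{thm:bits} therefore hold for the uplink per-slot problem too.
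\end{rmk}

\subsection{Optimality of the Proposed Algorithm}
Fix $\Bmax>0$. In each slot, the proposed policy admits $b_i=a_i$ if $Q_i<\Bmax$ and $b_i=0$ otherwise. It chooses $r$ by the price search, with Algorithm~\ref{alg} as the solver, and then updates \eqref{eq:Q} and \eqref{eq:virtual}. By Lemma~\ref{lma:price}, the number of calls to the solver is logarithmic in the largest queue length.

\begin{thm}\label{thm:policy}
Suppose that $\Pmax<\infty$ and that \eqref{eq:stab}--\eqref{eq:cap} are feasible. Then the proposed policy satisfies them, keeps every $Q_i$ below $\Bmax+1$, and achieves
\[
\overline A\ge A^*(\Pmax)-\frac{C}{\Bmax},\qquad
C=\Pmax+\frac12\Big(N+\Pmax^2+\Pavg^2+\ell^{-2}\log^2(e+\gmax\Pmax)\Big).
\]
\end{thm}
\begin{proof}
The bound on $Q_i$ and constraint \eqref{eq:cap} hold by construction. Let $U(k)$ collect all the queues. Let $\mathcal L(k)=\frac12\|U(k)\|_2^2$ and $\Delta(k)=\E[\mathcal L(k+1)-\mathcal L(k)\mid U(k)]$.

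The function $\log^2(e+y)$ is concave for $y\ge0$. So \eqref{eq:sumrate} and Jensen's inequality give $\E[x_n^2\mid U(k)]\le\ell^{-2}\log^2(e+\gmax\Pmax)$. Squaring the queue updates now yields
\[
\Delta(k)-\Bmax\,\E\Big[\sum_ib_i\Bigm|U(k)\Big]\le C-\Pmax+\E[\Phi\mid U(k)],
\]
where
\[
\Phi=\sum_{i\in\sNR}Y_i(q_ia_i-r_i)+\sum_{i\in\sNNR}\big(Q_i(b_i-r_i)-\Bmax b_i\big)+X\big(P(r)-\Pavg\big).
\]
Call a randomized map from $\omega$ to $(b,r)$ a \emph{rule}. Our admissions minimize $\Phi$ over $b$. By Lemma~\ref{lma:price}, our value of $\E[\Phi\mid U(k)]$ therefore exceeds by at most $\Pmax$ that of any rule with $\E[P(r)\mid\omega]\le\Pmax$.

Let $\pi$ be a feasible policy with throughput $\overline A^\pi$. Let $\pi_K$ be the rule obtained by averaging, over $k'<K$, the conditional law of its decision given $\omega(k')$. This rule obeys the cap, and its means are the time averages of $\pi$. As $K\to\infty$, feasibility of $\pi$ and \eqref{eq:Q} show that these means satisfy
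\begin{equation}\label{eq:means}
\E[r_i]\ge\lambda_iq_i-o(1)\ \ (i\in\sNR),\qquad\E[b_i-r_i]\le o(1)\ \ (i\in\sNNR),\qquad\E[P(r)]\le\Pavg+o(1).
\end{equation}
Also $\sum_i\E[b_i]\ge\overline A^\pi-o(1)$. Since $\omega(k)$ is independent of $U(k)$, comparing with $\pi_K$ and letting $K\to\infty$ gives
\begin{equation}\label{eq:drift}
\Delta(k)-\Bmax\,\E\Big[\sum_ib_i\Bigm|U(k)\Big]\le C-\Bmax\overline A^\pi .
\end{equation}
Take expectations and sum over $k<K$. Since $\mathcal L\ge0$, this gives $\overline A\ge\overline A^\pi-C/\Bmax$. Since $\sum_ib_i\le N$, it also gives $\E[\mathcal L(K)]=O(K)$. Hence $\E[Y_i(K)]$ and $\E[X(K)]$ are $O(\sqrt K)$. Summing \eqref{eq:virtual} over $k<K$ and dividing by $K$ proves \eqref{eq:qos} and \eqref{eq:avg}.
\end{proof}

When only the average power is constrained, $\Pmax$ is merely a design parameter.

\begin{cor}\label{cor:avg}
Suppose that some policy satisfies \eqref{eq:stab} and \eqref{eq:avg}, and satisfies \eqref{eq:qos} with a slack $\epsilon>0$ for every RT user. Run the proposed policy with $\Pmax=\Bmax^{1/3}$. For all large $\Bmax$ it satisfies \eqref{eq:stab}--\eqref{eq:avg}, and $\overline A\to A^*(\infty)$ as $\Bmax\to\infty$.
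\end{cor}
\begin{proof}
Let $\pi^0$ be the policy with slack, and let $\pi$ be any policy satisfying \eqref{eq:stab}--\eqref{eq:avg}. Take $\Bmax$ so large that $\eta\triangleq\Pavg/\Pmax\le\epsilon$. Consider the rule that uses $\pi^0_K$ with probability $\eta/\epsilon$ and $\pi_K$ otherwise. It has slack $\eta-o(1)$ for every RT user.

Modify this rule to send nothing whenever $P(r)>\Pmax$. By Markov's inequality, this happens with probability at most $\eta+o(1)$. By the Cauchy--Schwarz inequality and \eqref{eq:sumrate}, the total mean NRT service falls by at most $\zeta+o(1)$, where $\zeta=\sqrt\eta\,\ell^{-1}\log(e+\gmax\Pavg)$. Randomly thin each user's admissions by the mean service it lost, or down to zero.

The new rule obeys the cap and \eqref{eq:means}. It admits at least $\overline A^\pi-N\eta/\epsilon-\zeta-o(1)$ packets per slot. So \eqref{eq:drift} holds with $\overline A^\pi-N\eta/\epsilon-\zeta$ in place of $\overline A^\pi$, and the constraints follow as before. Finally, $\eta$, $\zeta$ and $C/\Bmax$ tend to zero.
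\end{proof}

\begin{rmk}[Hard peak limit]\label{rmk:peak}
If $P(r)\le\Pmax$ must hold surely, the coin can be replaced by a standard knapsack recursion. This is needed only in slots with $P(r^{(1)})>\Pmax$, and it is pseudo-polynomial. For an integer $v\ge0$, let $r_j[v]$ be the least admissible rate with $w_jr_j[v]\ge v$, if one exists. Put $\Pi_{n+1}(0)=0$, $\Pi_{n+1}(m)=\infty$ for $m>0$, and
\[
\Pi_j(m)=\min_{0\le v\le m}\big\{c_j\,g(r_j[v])+e^{\ell r_j[v]}\,\Pi_{j+1}(m-v)\big\}.
\]
By \eqref{eq:sumrate}, it suffices to take integers $m\le\bar m=\wmax\ell^{-1}\log(1+\gmax\Pmax)$. Maximize $m-X\Pi_1(m)$ subject to $\Pi_1(m)\le\Pmax$. This takes $O(N(\bar m+1)^2)$ operations. Rounding each $w_jr_j$ down to an integer shows that the result is within $N$ of the best value of $w\cdot r-XP(r)$ under the hard limit. So Theorem~\ref{thm:policy} holds for the hard-limit problem with $C+N$ in place of $C$.
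\end{rmk}

\section{Hardness Results}\label{sec:hard}
Problem \eqref{eq:slot} allows superposition, prices power instead of limiting it, and has equal packet lengths. We now show that each feature matters.

With RT users only, and with unused time left idle, the per-slot problem of \cite{ET} is to choose a set $S$ and durations $\mu_i>0$ so as to
\begin{equation}\label{eq:TD}
\text{maximize}\quad\sum_{i\in S}\Big(w_i-\frac zT\,\mu_iP_i\Big)\qquad\text{subject to}\quad\sum_{i\in S}\mu_i\le T,\quad P_i=c_i(e^{L/\mu_i}-1)\le\Pmax .
\end{equation}

\begin{thm}\label{thm:hard}
Given rational data and $\epsilon>0$ written in binary, it is NP-hard to compute the optimal value to within $\epsilon$ for each of the following problems, even with no NRT users:
\begin{itemize}
\item[(a)] the time-division problem \eqref{eq:TD}, with or without its peak limit;
\item[(b)] problem \eqref{eq:slot} with the added constraint $P(r)\le\Pmax$;
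\item[(c)] problem \eqref{eq:slot} with user-dependent packet lengths.
\end{itemize}
\end{thm}
\begin{proof}
We reduce from Subset Sum, which is NP-complete \cite{GJ}. Given positive integers $\tau_1,\dots,\tau_n\le B$, it asks whether $\tau(S)\triangleq\sum_{i\in S}\tau_i$ equals $B$ for some $S$.

(a) Take $L=1$ and $T=z=B$, at first with no peak limit. Serving user $i$ costs $c_if(\mu_i)$, where $f(\mu)=\mu(e^{1/\mu}-1)$. We have
\[
f''(\mu)=e^{1/\mu}\mu^{-3},\qquad -f'(\mu)=\sum_{m\ge2}\frac{m-1}{m!}\,\mu^{-m}.
\]
Choose $c_i=-1/f'(\tau_i)$, which lies in $[\tau_i^2,2\tau_i^2]$, and $w_i=c_if(\tau_i)+\tau_i$. The objective becomes
\[
\sum_{i\in S}\mu_i-\sum_{i\in S}\phi_i(\mu_i),\qquad\phi_i(\mu)=c_i\big(f(\mu)-f(\tau_i)-f'(\tau_i)(\mu-\tau_i)\big)\ge0 .
\]
If $\tau(S)=B$, the durations $\mu_i=\tau_i$ give the value $B$.

Suppose instead that no subset sums to $B$, and consider any feasible schedule. If $|\mu_i-\tau_i|\le1/(2n)$ for all $i\in S$, then $\tau(S)\le B+1/2$. Hence $\tau(S)\le B-1$, and the value is at most $B-1/2$. Otherwise some $i\in S$ has $|\mu_i-\tau_i|>1/(2n)$. On $[\tau_i-\frac12,\tau_i+\frac12]$ we have $\phi_i''\ge\tau_i^2/(2\tau_i)^3\ge1/(8B)$. By convexity, $\phi_i(\mu_i)\ge1/(64Bn^2)$. In both cases the value is at most $B-1/(64Bn^2)$.

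Now round $c_i$ and $w_i$ to rationals with relative error $\eta$. An optimal schedule has nonnegative value, so its cost is at most the total weight. The optimum therefore moves by $O(\eta\sum_iw_i)=O(\eta nB^2)$, and $O(\log(nB))$ bits of precision preserve the gap. Before rounding, the schedule of a yes-instance has $P_i\le2\tau_i^2\cdot2/\tau_i\le4B$. So the reduction also works with $\Pmax=5B$.

(b) Take $c_i=w_i=\tau_i$, $z=1$, $\ell=1/(4nB)$ and $\Pmax=\ell(B+\frac12)$. By \eqref{eq:P}, the power needed for $S$ satisfies
\[
\ell\,\tau(S)\le P\le\ell e^{n\ell}\,\tau(S)\le\ell\Big(1+\frac1{2B}\Big)\tau(S).
\]
Thus $S$ is feasible exactly when $\tau(S)\le B$. Since $\Pmax\le3/8$, the optimum is at least $B-3/8$ for a yes-instance. It is at most $B-1$ for a no-instance.

(c) Take unit gains, $z=1$, $T=B$, packet lengths $\tau_i$ and weights $w_i=e\tau_i/B$. With $y=\tau(S)/B$, the value of $S$ is $ey-e^y+1$. This function has its maximum $1$ at $y=1$, and its second derivative is at most $-1$ for $y\ge0$. So the optimum is $1$ for a yes-instance and at most $1-1/(2B^2)$ otherwise. Rounding $e$ to $O(\log(nB))$ bits preserves the gap.
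\end{proof}

Theorems~\ref{thm:bits} and \ref{thm:hard} concern the same task in the same model of computation. Unless $\mathrm P=\mathrm{NP}$, time division is therefore strictly harder to optimize than superposition. The hardness is of the knapsack type and does not exclude algorithms that are polynomial in $1/\epsilon$ and the weights.

Time division can also need far more power. Let $\ell=1$ and $\gamma_j=e^j$, and suppose that all $n$ packets must be sent. By \eqref{eq:P}, superposition needs power $n(1-1/e)$. Since $\sum_{j\le n}1/(j+n/2)\to\log3>1$, for large $n$ every time-division schedule has a user with $T/\mu_j\ge j+n/2$. The function $(e^y-1)/y$ is increasing, so that user alone contributes at least $2(e^{n/2}-1)/(3n)$ to the average power of the slot. Scaling all gains by a common factor leaves the ratio of the two powers unchanged.

\section{Conclusions}\label{sec:conc}
We studied a downlink that carries elastic data together with equal-length packets that expire after one slot. With a price on power, optimal scheduling over the whole capacity region needs no search over user subsets. Thresholds and water levels describe the solution. They can be computed exactly, at a worst-case cost that is nearly linear in the number of RT users when few NRT users are undominated. Under an average power constraint and strict feasibility, this yields an asymptotically optimal policy. The time-division version of the per-slot problem is NP-hard, as are the versions with a hard peak limit or unequal lengths. It remains open whether the factor $h$ in Theorem~\ref{thm:main} can be removed.

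\end{document}
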